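# Sieve bootstrap for trend smoothing under local spectral conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A trend smoother sees only the low frequencies of the noise, yet the theory of the autoregressive sieve bootstrap restricts the whole spectrum. We assume that the noise has uniformly integrable squares and agrees near frequency zero with a weakly dependent process having four moments and a positive spectral density. Elsewhere the spectrum may have zeros, poles, atoms or gaps.

For orders that diverge below an explicit polynomial bound, the Yule–Walker spectral estimate is uniformly consistent near zero if and only if the residual autocorrelations vanish at every fixed lag. When they have other limits, we give an exact formula for the size of its error at zero. A data-driven order and rescaled innovations yield asymptotically exact bands for a twice continuously differentiable trend, simultaneous over neighborhoods of bandwidth size. If the local assumption also holds at almost every frequency, Bühlmann's original scheme is valid, which covers seasonally filtered series. With a spectral gap, all diverging orders below a given multiple of $\log n$ can fail.

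The proofs rest on a localization theorem for orthogonal polynomials on the unit circle, which needs no condition on the measure outside an arc beyond finite mass.

## 1. Introduction

Suppose that we observe

$$Y_t=m(t/n)+Z_t,\qquad t=1,\dots,n, \tag{1.1}$$

with a smooth trend $m$ and serially dependent noise $Z$. Bühlmann (1998) builds confidence bands for $m$ by fitting a long autoregression to the detrended series and resampling its innovations. He assumes that $Z$ is an AR($\infty$) process with i.i.d. innovations, whose spectral density is bounded away from zero and infinity at all frequencies.

The limit law of a kernel smoother involves the spectrum only at zero, so one would like to assume nothing elsewhere. The question already arises in Bühlmann's analysis of the Arosa ozone series. He first removes the seasonal effect by a running mean. This puts zeros into the spectrum, and the filtered noise is then outside his model.

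There is a real obstacle. All frequencies contribute to the prediction error that an autoregression minimizes, and the matrix that it inverts becomes nearly singular if the spectrum is small on any band. Section 5.2 shows that a gap at the highest frequencies can make the fit inconsistent at frequency zero.

The earlier results known to us therefore have global assumptions. Berk (1974) and An, Chen and Hannan (1982) study invertible linear processes. Kreiss, Paparoditis and Politis (2011) and Wang and Politis (2021) allow nonlinear processes with an everywhere positive spectral density. Poskitt (2007, 2008) allows fractional and noninvertible linear processes, with error bounds that involve the smallest eigenvalue of the covariance matrix. Other methods for trend inference, such as those of Friedrich, Smeekes and Urbain (2020) and Khismatullina and Vogt (2020), assume weak dependence of the whole noise process.

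We require weak dependence only near frequency zero, in the sense of Section 2.1. Let $f$ be the spectral density there and $\hat f_p$ its Yule–Walker estimate of order $p$. Under the assumptions of Section 3, which include an upper bound on $p$, we obtain the following.

*Result 1.* If $p\to\infty$, then $\hat f_p$ is uniformly consistent near zero exactly when each residual autocorrelation tends to zero. If these autocorrelations tend to constants $\rho_j$, then

$$\cosh\log\frac{\hat f_p(0)}{f(0)}\to_P 1+2\sum_{j\ge1}\rho_j ,$$

with the series summed in the sense of Abel.

*Result 2.* A penalized choice of $p$ is consistent whatever the spectrum is away from zero. With rescaled innovations, the bootstrap is then valid. If the local assumption holds at almost every frequency, no rescaling is needed and the order selected by AIC works.

*Result 3.* Almost all orders up to $P_n$ give a consistent estimate when $P_n/\log n\to\infty$. This is false in general for $P_n=C\log n$, for any constant $C$.

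These results come from a deterministic theorem on orthogonal polynomials. Classical pointwise asymptotics need a weight that is smooth and positive on the whole circle [Szegő (1975), Chapter 12]. Badkov (1979) localized the smoothness condition within the Szegő class. Rakhmanov (1986) and Máté, Nevai and Totik (1987) went beyond that class for weights that are positive almost everywhere. For averages over the order see Máté, Nevai and Totik (1991), and for recent work see Bessonov and Nicolau (2026). To our knowledge, pointwise bounds and a convergence criterion with no global condition are new.

Our argument starts from a formula of Khrushchev (2001) and uses the comparison method of Bernstein and Korous [Szegő (1975), Chapters 7 and 12]. The main new step is Lemma 6.1. It can be viewed as an exact finite-order counterpart of the theorem that right limits are reflectionless, due to Remling (2011) and, on the circle, to Breuer, Ryckman and Zinchenko (2009).

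Section 2 describes the noise and the bootstrap. Section 3 states the asymptotic results, Section 4 gives confidence bands, and Section 5 treats two examples. Proofs are collected in Section 6.

## 2. The noise model and the resampling scheme

Frequencies lie on the circle $\mathbb T=\mathbb R/2\pi\mathbb Z$, and $d\lambda$ is Lebesgue measure **normalized to total mass one**. The spectral density of a process with autocovariances $R(j)$ is thus $f(\lambda)=\sum_jR(j)e^{-ij\lambda}$, and $f(0)$ is its long-run variance.

### 2.1. Regular frequencies

Fix $r\ge2$. We call $X$ *weakly dependent* if $X_t=\Psi((\varepsilon_{t-j})_{j\in\mathbb Z})$ for an i.i.d. sequence $\varepsilon$, with $\mathbb EX_t=0$, $\mathbb E|X_t|^{2r}<\infty$ and

$$\sum_{j\in\mathbb Z}\theta_j\log(2+|j|)<\infty,\qquad \theta_j=\|X_j-X_j'\|_{2r}.$$

Here $X_j'$ is obtained by replacing $\varepsilon_0$ with an independent copy, as in Wu (2005).

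A frequency $\lambda_0$ is *regular* for $Z$ if there is a weakly dependent $X$, with spectral density $f$ satisfying $f(\lambda_0)>0$, such that

$$\sup_{k\le l}\ \mathbb E\Big|\sum_{t=k}^l(Z_t-X_t)e^{i\lambda t}\Big|^2\le C\quad\text{for all }\lambda\text{ near }\lambda_0. \tag{2.1}$$

The regular frequencies form an open set. Condition (2.1) holds whenever $Z-X$ is weakly stationary, centered and has no spectral mass near $\lambda_0$. This difference need not be mixing or ergodic, and it may cancel $X$ at other frequencies. For example, $\lambda_0$ is regular for:

- a stationary centered Gaussian process whose spectral measure has a positive Lipschitz density near $\lambda_0$, on a suitably enlarged probability space;
- a two-sided linear process with square summable coefficients and centered i.i.d. innovations with $2r$ moments, whose transfer function is Lipschitz and nonzero near $\lambda_0$;
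- a finite filter of a weakly dependent process, if the resulting spectral density is positive at $\lambda_0$.

In the first two cases, $X$ is obtained by cutting off smoothly around $\pm\lambda_0$. In each case one may add a periodic sequence that has no component at frequency $\lambda_0$.

### 2.2. The bootstrap scheme

The smoother is

$$\hat m(x)=(nh)^{-1}\sum_{t=1}^nK\Big(\frac{x-t/n}{h}\Big)Y_t,$$

and the pilot estimate $\tilde m$ has the same form with bandwidth $\tilde h$. Fix $0<\delta<1/2$. Steps 1–4 are those of Bühlmann (1998).

*Step 1.* Compute $Y_t-\tilde m(t/n)$ for $\delta n<t\le(1-\delta)n$. Relabel these values $\hat Z_1,\dots,\hat Z_{n'}$ and put $\hat Z_t=0$ for all other $t$.

*Step 2.* Fit an autoregression of order $p$ by the Yule–Walker method. Equivalently, choose $\hat\phi_1,\dots,\hat\phi_p$ to minimize

$$\hat\sigma_p^2=\frac1{n'}\sum_{t\in\mathbb Z}\hat\varepsilon_t^2,\qquad \hat\varepsilon_t=\sum_{j=0}^p\hat\phi_j\hat Z_{t-j},\quad\hat\phi_0=1.$$

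*Step 3.* Draw $\varepsilon_t^*$ independently from the centered empirical law of $\hat\varepsilon_{p+1},\dots,\hat\varepsilon_{n'}$.

*Step 4.* Let $Z^*$ be the stationary solution of $\sum_j\hat\phi_jZ^*_{t-j}=\varepsilon_t^*$. Compute $\hat m^*$ from $Y_t^*=\tilde m(t/n)+Z_t^*$.

Step 3 leaves out the $2p$ residuals at the two ends of the sample. For a general spectrum we cannot neglect their contribution to $\hat\sigma_p^2$, so we also consider a variant.

*Step 3′.* Rescale the law in Step 3 to have variance $\hat\sigma_p^2$. If it is degenerate, or if its third absolute moment then exceeds $\hat\sigma_p^3\log n$, use $\mathcal N(0,\hat\sigma_p^2)$ instead.

The fitted spectral density and the residual autocorrelations are

$$\hat f_p(\lambda)=\frac{\hat\sigma_p^2}{|\sum_j\hat\phi_je^{ij\lambda}|^2},\qquad \hat\rho_p(j)=\frac{\sum_t\hat\varepsilon_t\hat\varepsilon_{t+j}}{\sum_t\hat\varepsilon_t^2}.$$

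We write $\hat\alpha_k$ for the sample partial autocorrelation of $\hat Z$ at lag $k$, so that $\hat\sigma_k^2=(1-\hat\alpha_k^2)\hat\sigma_{k-1}^2$.

## 3. Bootstrapping kernel smoothers under local conditions

We use the following assumptions.

**(A1)** The variables $Z_t^2$ are uniformly integrable, and frequency $0$ is regular.

**(A2)** The order $p$ may be random and may depend on the data. It satisfies $p\le P_n$, where $P_n\to\infty$ is deterministic and

$$P_n^{1+2/r}\log^2n=o(n),\qquad P_n\tilde h^4\log^2n=o(1).$$

**(K)** The trend $m$ has two bounded continuous derivatives on $(0,1)$. The kernel $K$ is a symmetric, compactly supported $C^2$ probability density. The bandwidths satisfy $hn^{1/5}\to\text{const}>0$, $\tilde h/h\to\infty$ and $\tilde h=O(n^{-c})$ for some $c>0$.

These conditions imply $P_n=o(nh)$. With four moments and $\tilde h=n^{-1/9}$ they allow $p=o(n^{4/9}/\log^2n)$. The corresponding range in Bühlmann (1998) is $p=o(n^{1/9})$.

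**Theorem 3.1.** *Assume (A1), (A2) and (K). Let $\lambda_0$ be regular, with $f$ as in Section 2.1. There is an interval $J$ centered at $\lambda_0$ such that the following hold whenever $p\to_P\infty$.*

*(i) $\sup_J|\log\hat f_p|=O_P(1)$.*

*(ii) The following three conditions are equivalent:*

- **(C)** $\sup_J|\hat f_p-f|\to_P0$;
- **(W)** $\hat\rho_p(j)\to_P0$ *for each fixed* $j\ge1$;
- **(Q)** $\hat\alpha_{p+j}\to_P0$ *for each fixed* $j\ge1$.

*(iii) If $\lambda_0=0$ and $\hat\rho_p(j)\to_P\rho_j$ for constants $\rho_1,\rho_2,\dots$, then*

$$\cosh\log\frac{\hat f_p(0)}{f(0)}\to_P\lim_{u\uparrow1}\Big(1+2\sum_{j\ge1}\rho_ju^j\Big), \tag{3.1}$$

*and the limit on the right exists and is finite.*

*Moreover, (Q) implies (C) and (W) even if $p$ does not diverge.*

The proof is in Section 6. Condition (W) does not involve $\lambda_0$. So for diverging orders, the estimate is consistent near every regular frequency or near none.

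### 3.1. Choice of the order

For a penalty $c_n>0$ and an upper limit $L_n\le P_n$, let $\hat p$ minimize

$$\log\hat\sigma_p^2+c_np,\qquad 0\le p\le L_n. \tag{3.2}$$

AIC corresponds to $c_n=2/n'$.

**Theorem 3.2.** *Assume (A1), (A2) and (K). Condition (Q) holds in each of the following cases.*

*(a) Almost every frequency is regular, and $p\to_P\infty$.*

*(b) $P_n/\log n\to\infty$, and $p$ is drawn uniformly from $\{1,\dots,P_n\}$, independently of the data.*

*(c) $p=\hat p$, where $c_n\to0$ and $L_n$ is itself an order as in (a) or (b).*

*(d) $p=\hat p$, where $L_n=P_n$, $c_n\to0$ and $c_nP_n/\log n\to\infty$.*

**Remark 3.1.** By (b), for each $\epsilon>0$ the proportion of orders $p\le P_n$ with $\sup_J|\hat f_p-f|>\epsilon$ tends to zero in probability. Case (d) is a nonrandomized rule that works for every noise satisfying (A1). One possible choice is $\tilde h=n^{-1/9}$, $P_n=[n^{1/3}]$ and $c_n=n^{-1/4}$.

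### 3.2. Validity within $h$-neighborhoods

Fix $x_0\in(\delta,1-\delta)$. For $-1\le u\le1$ put

$$W_n(u)=(nh)^{1/2}(\hat m-m)(x_0+uh),\qquad W_n^*(u)=(nh)^{1/2}(\hat m^*-\tilde m)(x_0+uh).$$

Let $B=\lim(nh^5)^{1/2}m''(x_0)\int y^2K(y)\,dy/2$. Let $W$ be the centered Gaussian process with covariance $\int K(y+u)K(y+u')\,dy$. The symbol $\Rightarrow$ denotes weak convergence in $C[-1,1]$, and $f$ now refers to $\lambda_0=0$.

**Theorem 3.3.** *Assume (A1), (A2) and (K). Then $W_n\Rightarrow B+f(0)^{1/2}W$. Suppose also that (Q) holds, and that either*

*(a) Step 3′ is used, or*

*(b) Step 3 is used and almost every frequency is regular.*

*Then, conditionally on the data and the order,*

$$W_n^*\Rightarrow B+f(0)^{1/2}W\quad\text{in probability}.$$

*With Step 3′ and any $p\to_P\infty$, whether or not (Q) holds, $(W_n^*-B)/\hat f_p(0)^{1/2}\Rightarrow W$ in probability.*

**Remark 3.2.** In the setting of Theorem 3.1(iii), the bootstrap with Step 3′ is therefore consistent if and only if the Abel sum of $\rho_1,\rho_2,\dots$ is zero.

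**Remark 3.3.** These are first-order results for Yule–Walker fitting. They do not cover least squares or Burg fitting, or a zero or pole at frequency zero itself.

### 3.3. Localization for orthogonal polynomials

Let $\mu$ be a finite positive measure on $\mathbb T$ with infinite support, and identify $\lambda$ with $z=e^{i\lambda}$. Write $\varphi_p(z)=\kappa_pz^p+\cdots$, $\kappa_p>0$, for its orthonormal polynomials. Write $\alpha_1,\alpha_2,\dots$ for its partial autocorrelations, or Verblunsky coefficients, indexed by lag. If $\mu$ is the periodogram measure

$$d\hat\mu_n=\frac1{n'}\Big|\sum_t\hat Z_te^{i\lambda t}\Big|^2d\lambda,$$

then $|\varphi_p|^{-2}=\hat f_p$ and $\alpha_k=\hat\alpha_k$. The probability measure $|\varphi_p|^2d\hat\mu_n$ has Fourier coefficients $\hat\rho_p(j)$.

For a signed measure $\sigma$, let $\|\sigma\|_{(k)}$ be the supremum of $|\int T\,d\sigma|$ over complex trigonometric polynomials $T$ of degree at most $k$ with $\int|T|\,d\lambda\le1$. A function is *Dini–Lipschitz* if its modulus of continuity is $o(1/\log(1/u))$ as $u\downarrow0$.

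Fix $\lambda_0$ and $0<a<\pi/6$, and put $I_k=[\lambda_0-ka,\lambda_0+ka]$. For measures $\mu_n$ of bounded total mass and integers $p_n\to\infty$, consider the following condition.

**(L)** There are a Dini–Lipschitz function $f$ on $\mathbb T$, positive on $I_6$, and positive measures $\mu_n'$ that agree with $\mu_n$ on $I_6$, such that for every integer $A$

$$\|\mu_n'-f\,d\lambda\|_{(Ap_n)}=o(1/\log p_n).$$

Let $f_n=|\varphi_{p_n}|^{-2}$, computed from $\mu_n$, and let $d\nu_n=d\mu_n/f_n$.

**Theorem 3.4.** *Assume (L).*

*(i) $\sup_{I_1}|\log f_n|=O(1)$.*

*(ii) If $\nu_n\to\nu$ weakly, then $\nu$ has an analytic density $v\ge1$ on a neighborhood of $I_1$, and*

$$\cosh\log(f_n/f)\le v+o(1)\quad\text{uniformly on }I_1.$$

*If moreover $\lambda_0=0$ and $\mu_n$ and $f$ are even, then $\cosh\log(f_n(0)/f(0))\to v(0)$.*

*(iii) The following are equivalent: $f_n\to f$ uniformly on $I_1$; $\nu_n\to d\lambda$ weakly; $\alpha_{p_n+j}(\mu_n)\to0$ for each fixed $j\ge1$.*

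**Corollary 3.5.** *Let $\mu$ be any finite positive measure such that $d\mu=f\,d\lambda$ on an open arc, with $f$ positive and Dini–Lipschitz there. On each nondegenerate compact subarc, $|\varphi_p|$ is bounded away from zero and infinity uniformly in $p$. Further, $f|\varphi_p|^2\to1$ uniformly on that subarc if and only if $\alpha_p\to0$.*

*Proof.* Cover the subarc by finitely many arcs of the form $I_1$, with $I_6$ inside the given arc. Apply Theorem 3.4 with $\mu_n=\mu$ and $p_n=n$. For $\mu_n'$ take the measure whose density is a positive Dini–Lipschitz extension of $f|_{I_6}$. For the necessity of $\alpha_p\to0$, use one $I_1$ inside the subarc. ∎

Mere continuity of $f$ would not suffice, by the examples of Ambroladze (1991).

## 4. Confidence regions

Let $\hat q$ be the conditional $(1-\gamma)$-quantile of $\sup_{|u|\le1}|W_n^*(u)|$, where $0<\gamma<1$.

**Corollary 4.1.** *Assume (A1), (A2) and (K). Choose the order as in Theorem 3.2, and the innovations as in (a) or (b) of Theorem 3.3. Then*

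$$\mathbb P\big[\,|\hat m(x)-m(x)|\le(nh)^{-1/2}\hat q\ \text{ for all }|x-x_0|\le h\,\big]\to1-\gamma.$$

*Proof.* By Theorem 3.3, the supremum and its bootstrap version have the same limit law. This law is continuous because $W$ has constant positive variance; see the anti-concentration inequality for noncentered processes in Chernozhukov, Chetverikov and Kato (2016). The distribution functions therefore converge uniformly, which gives the claim. ∎

Pointwise intervals follow in the same way from $W_n^*(0)$.

## 5. Examples

### 5.1. Seasonally filtered ozone data

The running mean applied to the monthly Arosa series in Bühlmann (1998) has transfer function $\sin(6\lambda)\cot(\lambda/2)/12$. This vanishes at $2\pi j/12$ for $j=1,\dots,11$.

Suppose that the unfiltered noise satisfies his AR($\infty$) assumptions and that the filtered series follows (1.1). The filtered noise then violates those assumptions, but it is weakly dependent, and all other frequencies are regular. Theorems 3.2(c) and 3.3(b) justify, under (K), the scheme as it was used there. That includes Step 3 and the choice of order by AIC in the range $p\le10\log_{10}n$.

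### 5.2. Band-limited noise

A logarithmic range of orders does not suffice in general.

**Proposition 5.1.** *Given $C_0>0$, choose $b\in(0,\pi)$ so close to $\pi$ that $2C_0\log\cot(b/4)<4/9$. Let $Z$ be stationary, centered and Gaussian with spectral density $1_{[-b,b]}$. Assume (K) with $\tilde h=n^{-1/9}$. Then for every order with $p\to_P\infty$ and $p\le C_0\log n$,*

$$\big|\log(\hat f_p(0)/f(0))\big|\to_P\log\cot(b/4)>0.$$

*The bootstrap with Step 3′ is inconsistent for all these orders.*

In particular, the condition $P_n/\log n\to\infty$ in Theorem 3.2(b) is sharp.

## 6. Proofs

Constants $c,C>0$ may change from line to line. We begin with the classical facts that we use.

Put $\varphi_p^\dagger(z)=z^p\overline{\varphi_p(1/\bar z)}$. This polynomial has no zeros in the closed unit disc and is orthogonal to $z,\dots,z^p$. We have $|\varphi_p|\le|\varphi_p^\dagger|$ in the disc and $\int|\varphi_p|^{-2}d\lambda=\mu(\mathbb T)$. The number $\kappa_p^{-2}$ is the least squared norm of a monic polynomial of degree $p$. The Szegő recursion and the Christoffel–Darboux formula are

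$$(1-|\alpha_{p+1}|^2)^{1/2}\varphi_{p+1}^\dagger=\varphi_p^\dagger-\alpha_{p+1}z\varphi_p,\qquad \kappa_p^2/\kappa_{p+1}^2=1-|\alpha_{p+1}|^2, \tag{6.1}$$

$$\Lambda(z,\zeta):=\sum_{j<p}\varphi_j(z)\overline{\varphi_j(\zeta)}=\frac{\varphi_p^\dagger(z)\overline{\varphi_p^\dagger(\zeta)}-\varphi_p(z)\overline{\varphi_p(\zeta)}}{1-z\bar\zeta}. \tag{6.2}$$

Let $s$ be the Schur function with parameters $\alpha_{p+1},\alpha_{p+2},\dots$. It is analytic in the disc, with $|s|\le1$. A sequence of Schur functions tends to zero locally uniformly if and only if each parameter tends to zero. Khrushchev's (2001) formula states that

$$H(z):=\int\frac{|\varphi_p(\zeta)|^2\,d\mu(\zeta)}{1-z\bar\zeta}=\frac1{1-g(z)},\qquad g=\frac{z\,s\,\varphi_p}{\varphi_p^\dagger},\quad|z|<1. \tag{6.3}$$

All of this is in Simon (2005), Chapters 1, 2 and 9, where the $\alpha$'s are indexed from zero.

Let $T$ be a trigonometric polynomial of degree at most $k$, where $k\ge1$. Let $I$ be an arc and $I'$ a closed arc in its interior. The inequalities of Turán–Remez, Videnskii and Nikolskii give

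$$\|T\|_\infty\le e^{Ck}\!\int_I|T|\,d\lambda,\qquad \sup_{I'}|T'|\le Ck\sup_I|T|,\qquad \|T\|_\infty\le Ck^{1/r}\|T\|_{L^r}, \tag{6.4}$$

where $C$ depends only on the arcs or on $r$; see Nazarov (1993) and Borwein and Erdélyi (1995).

Finally, let $U$ be a finite union of arcs. The *cutoff of degree $k$* for $U$ is the convolution $\chi$ of $1_U$ with the probability density proportional to $\cos^{2k}(\lambda/2)$. It is a trigonometric polynomial of degree at most $k$, with $0\le\chi\le1$. For large $k$ it satisfies $|\chi-1_U|\le e^{-ck}$ outside any fixed neighborhood of the boundary of $U$.

The first lemma treats measures whose density on an arc is the reciprocal of a trigonometric polynomial.

**Lemma 6.1.** *Let $q$ be a trigonometric polynomial of degree at most $p/2$ with $0<q\le C_1$. Suppose that $\mu(\mathbb T)\le C_1$ and that $d\mu=d\lambda/q$ on $I_4$. Then $g$ extends continuously to the interior of $I_4$. There is a function $G$, analytic in the unit disc and across that interior, with the following properties.*

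*(i) $|G(z)-H(z)|\le C_1^2|z|^{p/2}(1-|z|)^{-2}$ for $|z|<1$.*

*(ii) In the interior of $I_4$,*

$$G=\frac1{1-|g|^2},\qquad \frac{|\varphi_p|^2}{q}=\frac{1-|g|^2}{|1-g|^2}. \tag{6.5}$$

*(iii) $w\mapsto G(e^{iw})$ is analytic in the complex disc $|w-\lambda_0|<4a$. On $|w-\lambda_0|\le3a$ it is bounded by a constant that depends only on $a$ and $C_1$.*

*Proof.* Write $\varphi=\varphi_p$. As a function of $\zeta$ on the unit circle,

$$\frac{\varphi^\dagger(\zeta)-\varphi^\dagger(z)}{1-z\bar\zeta}=\zeta\,\frac{\varphi^\dagger(\zeta)-\varphi^\dagger(z)}{\zeta-z}$$

lies in the span of $\zeta,\dots,\zeta^p$, so it is orthogonal to $\varphi^\dagger$. Together with the Cauchy–Schwarz inequality, this gives

$$\frac{H(z)}{\varphi^\dagger(z)}=\int\frac{\overline{\varphi^\dagger(\zeta)}\,d\mu(\zeta)}{1-z\bar\zeta},\qquad \Big|\frac{H(z)}{\varphi^\dagger(z)}\Big|\le\frac{C_1^{1/2}}{1-|z|}.$$

Regard $q$ as a Laurent polynomial and define

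$$G=H-z^{p+1}\,q\,s\,(H/\varphi^\dagger)^2.$$

The function $z^{[p/2]}q$ is a polynomial, bounded by $C_1$ in the disc. Hence $G$ is analytic there and (i) holds.

The measure $|\varphi|^2d\mu$ has the smooth density $|\varphi|^2/q$ on $I_4$. So its Cauchy integral $H$ extends continuously to the interior of $I_4$, and $2\operatorname{Re}H-1=|\varphi|^2/q$ there. Then $g=1-1/H$ extends too, and this equation is the second identity in (6.5). In particular $|g|<1$ there.

On the circle, $\varphi^\dagger=z^p\bar\varphi$, so $z^{p+1}s/(\varphi^\dagger)^2=g/|\varphi|^2$. On the arc we therefore get

$$G=\frac1{1-g}-\frac{g}{(1-g)^2}\cdot\frac{|1-g|^2}{1-|g|^2}=\frac{1-|g|^2-g(1-\bar g)}{(1-g)(1-|g|^2)}=\frac1{1-|g|^2}.$$

This proves (ii).

Thus $G$ is real on the arc, and it continues across it by Schwarz reflection. By (i), the bound $|H(z)|\le(1-|z|)^{-1}$ and symmetry,

$$|G(e^{iw})|\le C|\operatorname{Im}w|^{-2},\qquad|w-\lambda_0|<4a.$$

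Put $\varrho=7a/2$. On the circle $|w-\lambda_0|=\varrho$ we have $|(w-\lambda_0)^2-\varrho^2|=2\varrho|\operatorname{Im}w|$. So the analytic function $((w-\lambda_0)^2-\varrho^2)^2G(e^{iw})$ is bounded by $4C\varrho^2$ on that circle. The maximum principle gives (iii). ∎

By (ii) and (iii), $|g|\le1-c$ on $I_3$. Hence

$$c\le|\varphi_p|^2/q\le C\quad\text{on }I_3. \tag{6.6}$$

We next reduce condition (L) to this case. We drop the index $n$ where no confusion can arise.

**Lemma 6.2.** *Assume (L). There are $q$ and $\mu^\circ$ that satisfy the assumptions of Lemma 6.1 with a fixed $C_1$, such that $q\ge c$ and $qf\to1$ uniformly on $I_6$. For some $\eta=o(1/\log p)$ they satisfy*

$$\Big|\int T\,d(\mu-\mu^\circ)\Big|\le\eta\int|T|\,d\mu^\circ\quad\text{whenever }\deg T\le2p. \tag{6.7}$$

*Let $\varphi$ and $\psi$ be the orthonormal polynomials of degree $p$ for $\mu$ and $\mu^\circ$. Then $\sup_{I_1}|\varphi-\psi|\to0$, and each Fourier coefficient of $|\varphi|^2d\mu-|\psi|^2d\mu^\circ$ tends to zero. In the even case, $\mu^\circ$ can be taken even.*

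*Proof.* Apply Jackson's theorem to $1/\max(f,\min_{I_6}f)$. It gives $q$ of degree at most $p/2$ with $c\le q\le C$ on $\mathbb T$ and $\sup_{I_6}|f-1/q|=o(1/\log p)$. If $f$ is even, so is $q$.

Let $\chi$ be the cutoff of degree $Ap$ for $I_5$. Let $\tilde\chi$ equal $1$ on $I_4$ and $\chi$ elsewhere, and define

$$d\mu^\circ=\tilde\chi\,d\lambda/q+(1-\tilde\chi)\,d\mu.$$

Then $\mu-\mu^\circ=\tilde\chi\,(\mu-d\lambda/q)$ and $\chi\,d\lambda\le C\,d\mu^\circ$. We have $|\tilde\chi-\chi|\le e^{-cAp}$ everywhere and $\chi\le e^{-cAp}$ off $I_6$. All the measures involved have bounded mass. Therefore

$$\int T\,d(\mu-\mu^\circ)=\int T\chi\,(d\mu'-f\,d\lambda)+\int_{I_6}T\chi\,(f-1/q)\,d\lambda+O(e^{-cAp}\|T\|_\infty).$$

Since $\deg(T\chi)\le(A+2)p$, the first two terms are $o(1/\log p)\int|T|\chi\,d\lambda$. By the first inequality in (6.4), the last term is at most $e^{-p}\int_{I_1}|T|\,d\lambda$ if the constant $A$ is large. This proves (6.7).

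Apply (6.7) to squared moduli of polynomials. By the extremal property of the leading coefficients,

$$\kappa_k/\kappa_k^\circ=1+O(\eta)\quad(k\le2p),\qquad \int|\varphi|^2d\mu^\circ=1+O(\eta). \tag{6.8}$$

The polynomial $D=\varphi-(\kappa_p/\kappa_p^\circ)\psi$ has degree less than $p$. By Pythagoras' theorem and (6.8), $\int|D|^2d\mu^\circ=O(\eta)$. Combined with (6.7) for $T=z^{-j}|\varphi|^2$, this gives the claim on Fourier coefficients.

Let $\Lambda$ be the kernel (6.2) for $\mu^\circ$. Then $D(z)=\int\Lambda(z,\zeta)\varphi(\zeta)\,d\mu^\circ(\zeta)$. The same integral against $\mu$ vanishes by orthogonality. So (6.7) gives

$$|D(z)|\le\eta\int|\Lambda(z,\zeta)|\,|\varphi(\zeta)|\,d\mu^\circ(\zeta). \tag{6.9}$$

By (6.6), $\psi$ is bounded on $I_3$. From (6.2) and the second inequality in (6.4) we get

$$|\Lambda(e^{i\lambda},e^{i\lambda'})|\le C\min(p,|\lambda-\lambda'|^{-1}),\qquad\lambda,\lambda'\in I_2.$$

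Put $d(\lambda)=2a-|\lambda-\lambda_0|$ and $M=\max_{I_2}d\,|\varphi|$. Fix $\lambda$ in the interior of $I_2$ and split the integral in (6.9) at distance $d(\lambda)/2$ from $\lambda$.

- On the near part, $|\varphi|\le2M/d(\lambda)$, and $|\Lambda|$ integrates to at most $C\log p$.
- On the far part, $|\Lambda|\le C|\psi(\zeta)|/d(\lambda)$ by (6.2), and $\int|\psi||\varphi|\,d\mu^\circ\le2$.

Hence $d\,|D|\le C\eta(M\log p+1)$ on $I_2$. Since $M\le C+\max_{I_2}d\,|D|$ and $\eta\log p\to0$, it follows that $M=O(1)$. Thus $\sup_{I_1}|D|=O(\eta\log p)\to0$. ∎

**Proof of Theorem 3.4.** Let $s,g,H,G$ refer to $\mu_n^\circ$. By Lemma 6.2, (6.5) and (6.6),

$$\frac f{f_n}=(1+o(1))\frac{|\psi|^2}{q}=(1+o(1))\frac{1-|g|^2}{|1-g|^2}\quad\text{uniformly on }I_1. \tag{6.10}$$

With (6.6), this proves (i).

Suppose that $\nu_n\to\nu$, and let $H_\nu(z)=\int(1-z\bar\zeta)^{-1}d\nu(\zeta)$. By Lemma 6.2, $|\psi|^2d\mu^\circ_n\to\nu$ as well. So $H\to H_\nu$ locally uniformly in the disc, and the same holds for $G$ by Lemma 6.1(i).

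By Lemma 6.1(iii) and Vitali's theorem, $G(e^{iw})$ converges locally uniformly on $|w-\lambda_0|<3a$. The limit continues $H_\nu$ analytically across $I_2$, and it is real and at least $1$ there. The Poisson integral of $\nu$ is $2\operatorname{Re}H_\nu-1$. Therefore $\nu$ has density $v=2H_\nu-1\ge1$ in the interior of $I_2$.

The last fraction in (6.10) lies between $(1-|g|)/(1+|g|)$ and its reciprocal. It equals one of these two values if $g$ is real. Hence

$$\cosh\log\frac{1-|g|^2}{|1-g|^2}\le\frac{1+|g|^2}{1-|g|^2}=2G-1\to v,$$

with equality where $g$ is real. In the even case $H$ is real on $(-1,1)$, so $g(1)$ is real. This proves (ii).

For (iii), by weak compactness we may assume that $\nu_n\to\nu$. If $\nu=d\lambda$, then $f_n\to f$ on $I_1$ by (ii). Conversely, if $f_n\to f$ on $I_1$, then (6.10) shows that the density of $|\psi|^2d\mu_n^\circ$ tends to $1$ there. So $v=1$ and $H_\nu=1$ on $I_1$. By analyticity $H_\nu\equiv1$, which means $\nu=d\lambda$.

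If each $\alpha_{p+j}(\mu_n)$ tends to zero, then (6.3), applied to $\mu_n$, gives $H_\nu\equiv1$. Conversely, let $\nu=d\lambda$. Then $G\to1$, so $|s|=|g|\to0$ uniformly on $I_1$. Since $\log|s|$ is subharmonic and nonpositive, $s\to0$ locally uniformly in the disc. Thus $\alpha_{p+j}(\mu_n^\circ)\to0$ for each $j$. By (6.1) and (6.8), the same holds for $\mu_n$. ∎

We now turn to the data. Let $X$ be weakly dependent. For a function $V$ of its innovations, let $V^{(i)}$ be the result of replacing $\varepsilon_i$ with an independent copy. Burkholder's inequality gives, for $k\ge2$,

$$\|V-\mathbb EV\|_k^2\le C\sum_i\|V-V^{(i)}\|_k^2. \tag{6.11}$$

In particular $\|\sum_ta_tX_t\|_{2r}\le C\|a\|_2$. The same martingale decomposition gives $|R(j)|\le\sum_i\theta_i\theta_{i+j}$. So $\sum_j|R(j)|\log(2+|j|)<\infty$, and $f$ is Dini–Lipschitz.

Take the process $X$ that belongs to frequency zero, and let $\Delta$ denote the first difference. For finitely supported weights, summation by parts in (2.1) gives

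$$\Big\|\sum_ta_t(Z_t-X_t)\Big\|_2\le C\|\Delta a\|_1,\qquad \Big\|\sum_ta_tZ_t\Big\|_2\le C(\|a\|_2+\|\Delta a\|_1). \tag{6.12}$$

The smoothing bias of $\tilde m$ is $O(\tilde h^2+(n\tilde h)^{-1})$. Consequently

$$\sup_{\delta\le x\le1-\delta}\mathbb E(\tilde m(x)-m(x))^2=O(\tilde h^4+(n\tilde h)^{-1})=O(\tilde h^4). \tag{6.13}$$

Partial sums and kernel-weighted sums of $X$ are asymptotically normal. To see this, replace $X_t$ by its conditional mean given $\varepsilon_{t-k},\dots,\varepsilon_{t+k}$, and use the central limit theorem for $2k$-dependent variables. The sum of the dependence coefficients of the remainder tends to zero as $k\to\infty$, by dominated convergence. So the remainder is negligible by (6.11).

**Lemma 6.3.** *Assume (A1), (A2) and (K), and let $\lambda_0$ be regular. For small $a$ there are positive measures $\mu_n'$, equal to $\hat\mu_n$ on $I_6$, such that $\|\mu_n'-f\,d\lambda\|_{(AP_n)}=o_P(1/\log n)$ for every $A$.*

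*Proof.* Let $X$ belong to $\lambda_0$. Choose $a$ so that $f>0$ and (2.1) hold on $I_6$. For a sequence $x$, let $d_x(\lambda)=n'^{-1/2}\sum_tx_te^{i\lambda t}$, summed over the times in Step 1. Put

$$u=1_{I_6}\,d_{Z-X}+d_{m-\tilde m},\qquad d\mu_n'=|d_X+u|^2d\lambda.$$

Then $\mu_n'=\hat\mu_n$ on $I_6$. By (2.1) and (6.13), $\|u\|_{L^2}^2=O_P(\tilde h^4)$.

Let $k=AP_n$. The Fourier series of $|d_X|^2$, truncated at degree $2k$, is

$$V(\lambda)=\frac1{n'}\sum_{|t-t'|\le2k}X_tX_{t'}e^{i\lambda(t-t')}.$$

Hölder's inequality and the bound for linear forms give $\|V-V^{(i)}\|_r\le Cn^{-1}k^{1/2}\sum_t\theta_{t-i}$. Also $\sum_i(\sum_t\theta_{t-i})^2\le Cn$. Hence (6.11) yields $\|V(\lambda)-\mathbb EV(\lambda)\|_r\le C(k/n)^{1/2}$. By Nikolskii's inequality and (A2),

$$\sup_\lambda|V-\mathbb EV|=O_P\big(k^{1/r}(k/n)^{1/2}\big)=o_P(1/\log n).$$

Moreover $\sup_\lambda|\mathbb E|d_X|^2-f|\le\sum_j\min(1,|j|/n')|R(j)|=o(1/\log n)$. Thus

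$$\|(|d_X|^2-f)\,d\lambda\|_{(2k)}=o_P(1/\log n).$$

Let $\deg T\le k$ and $\int|T|\,d\lambda\le1$. Then $\|T\|_\infty$ and $\int|T|^2d\lambda$ are at most $2k+1$. By the last display, $\int|T|^2|d_X|^2d\lambda=O_P(k)$ uniformly in $T$. Hence, uniformly in $T$,

$$\int|T|\,(2|d_X||u|+|u|^2)\,d\lambda=O_P(k^{1/2}\tilde h^2+k\tilde h^4)=o_P(1/\log n).\qquad∎$$

*Reduction to deterministic sequences.* We have $\hat\mu_n(\mathbb T)=\hat\sigma_0^2=O_P(1)$. Suppose that countably many sequences of random variables are $o_P(1)$, and that events $\Omega_n$ satisfy $\limsup\mathbb P[\Omega_n]>0$. By a diagonal argument we can pick outcomes $\omega_n\in\Omega_n$, along a subsequence, at which $\hat\sigma_0^2$ is bounded and all these sequences tend to zero.

We call such a sequence of outcomes *typical*. To prove an $o_P(1)$ or $O_P(1)$ statement, it suffices to prove its deterministic version along every typical sequence. We always include in the list the quantities of Lemma 6.3, multiplied by $\log n$. We do so for all $A$ and for countably many arcs $I_1$ whose interiors cover the regular set. Along a typical sequence, (L) then holds on each of these arcs for all $p_n\to\infty$ with $p_n\le2P_n$.

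**Proof of Theorem 3.1.** Take $J=I_1$. Parts (i) and (ii) follow from Theorem 3.4 along typical sequences. In (iii), $\nu_n$ converges to the measure with Fourier coefficients $\rho_j$. The right side of (3.1) is the radial limit of its Poisson integral at $z=1$, which is $v(0)$.

Now assume only (Q). Along a typical sequence, choose $k_n\to\infty$ with $k_n\le P_n$, so slowly that $\sum_{j=1}^{2k_n}|\hat\alpha_{p+j}|\to0$. By (6.1),

$$\sup_{\mathbb T}|\log(\hat f_{p+k_n}/\hat f_p)|\to0.$$

The order $p+k_n$ diverges and satisfies (Q). So it satisfies (C) and (W), and the display transfers both to $p$. ∎

The next lemma uses the zero padding that is built into the Yule–Walker method. It is the source of the threshold $\log n$.

**Lemma 6.4.** *Under (A1) and (K),*

$$\sum_{k\ge1}\hat\alpha_k^2\le\sup_p\log(\hat\sigma_0^2/\hat\sigma_p^2)=O_P(\log n).$$

*Proof.* The inequality follows from $\hat\sigma_k^2=(1-\hat\alpha_k^2)\hat\sigma_{k-1}^2$.

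Let $\mathcal M=\exp\int\log|\sum_t\hat Z_te^{i\lambda t}|\,d\lambda$. Jensen's inequality gives $\hat\sigma_p^2\ge\mathcal M^2/n'$ for every $p$. Expressing the coefficients of a polynomial through its roots gives Mahler's inequality $|\hat Z_{j+1}|\le\binom{n'-1}{j}\mathcal M$. So for every $k$,

$$\mathcal M\ge k^{-1}n^{-k}\,|\hat Z_1+\dots+\hat Z_k|.$$

By (2.1) and (6.13), for fixed $k$ this sum consists of $k$ consecutive values of $X$, a term bounded in $L^2$ uniformly in $k$ and $n$, and a term that is $o_P(1)$. Since $f(0)>0$, the central limit theorem gives

$$\lim_{k\to\infty}\limsup_{n\to\infty}\mathbb P\big[|\hat Z_1+\dots+\hat Z_k|\le1\big]=0.$$

Together with $\hat\sigma_0^2=O_P(1)$, this proves the lemma. ∎

**Proof of Theorem 3.2.** (a) Let $\nu$ be a weak limit of $\nu_n$ along a typical sequence. By Theorem 3.4(ii), $\nu$ has density at least $1$ on the regular set. That set has full measure and $\nu$ is a probability measure, so $\nu=d\lambda$. Thus (W) holds, and hence (Q).

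(b) Given the data, the mean of $\hat\alpha_{p+j}^2$ is at most $P_n^{-1}\sum_k\hat\alpha_k^2$. This is $o_P(1)$ by Lemma 6.4.

(c) If $\hat p+j\le L_n$, minimality in (3.2) gives

$$\hat\alpha_{\hat p+j}^2\le\log(\hat\sigma_{\hat p}^2/\hat\sigma_{\hat p+j}^2)\le jc_n. \tag{6.14}$$

Otherwise $\hat p+j\in\{L_n+1,\dots,L_n+j\}$, and we use (Q) for the order $L_n$.

(d) Comparison with order zero and Lemma 6.4 give $c_n\hat p=O_P(\log n)$. So $\hat p=o_P(P_n)$, and (6.14) applies with probability tending to one. ∎

From now on put $N=nh$, $e_t=\hat\varepsilon_t/\hat\sigma_p$ and $e_t^*=\varepsilon_t^*/\hat\sigma_p$.

**Lemma 6.5.** *Assume (A1), (A2) and (K). Suppose that Step 3′ is used, or that Step 3 is used, (Q) holds and almost every frequency is regular. Then $\mathbb E^*e_t^*=0$, $\mathbb E^*e_t^{*2}\to_P1$ and, for every $\epsilon>0$,*

$$\mathbb E^*\big[e_t^{*2}\,1\{|e_t^*|>\epsilon N^{1/2}\}\big]\to_P0.$$

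*Proof.* For Step 3′ this follows from the bound on the third moment. Consider Step 3. By uniform integrability and (6.13),

$$\max\Big\{n^{-1}\sum_{t\in\mathcal B}\hat Z_t^2:\ |\mathcal B|\le n(P_n/N)^{1/2}\Big\}=o_P(1). \tag{6.15}$$

We argue along a typical sequence. Let $\mathcal A$ be a union of $O(n/N)$ intervals of integers, each of length at most $P_n$. We claim that

$$\sum_{t\in\mathcal A}e_t^2=o(n). \tag{6.16}$$

Fix $\epsilon>0$. Choose a finite union $U$ of closed arcs in the regular set, with measure greater than $1-\epsilon$. Let $\chi$ be its cutoff of degree $AP_n$. By (C), $\varphi_p$ is bounded on a neighborhood of $U$, so $\|\varphi_p\|_\infty\le e^{CP_n}$ by (6.4). For large $A$ it follows that $\|\chi\varphi_p\|_\infty=O(1)$. By (W), $\limsup\int(1-\chi)^2d\nu_n\le\epsilon$.

Split $e$ into the outputs of the filters $1-\chi$ and $\chi$. By Parseval's identity, the first part has squared norm at most $(\epsilon+o(1))n$. The second part is a filter of $\hat Z$ with bounded gain and with lags of size at most $(A+1)P_n$. Its values on $\mathcal A$ depend on only $O(nP_n/N)$ of the $\hat Z_t$. By (6.15), their sum of squares is $o(n)$. Since $\epsilon$ is arbitrary, (6.16) follows.

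Recall that $\sum_te_t^2=n'$. Applying (6.16) to the $2p$ times omitted in Step 3 shows that the remaining $e_t$ have mean square tending to $1$. Their mean tends to zero, because

$$\Big|\sum_te_t\Big|=\hat f_p(0)^{-1/2}\Big|\sum_t\hat Z_t\Big|=o_P(n)$$

by (6.12) and (6.13), and the omitted terms contribute at most $(2pn)^{1/2}$. Finally, at most $4n/(\epsilon^2N)$ times have $|e_t|>\epsilon N^{1/2}/2$. Applying (6.16) to these gives the last assertion. ∎

**Proof of Theorem 3.3.** *The original process.* By Taylor's theorem and a Riemann sum approximation, the trend contributes $B+o(1)$ to $W_n(u)$, uniformly in $u$. The noise contributes

$$\xi_n(u)=N^{-1/2}\sum_tK\big(u+(x_0-t/n)/h\big)Z_t.$$

By (6.12), replacing $Z$ with $X$ changes $\xi_n(u)$ by $O_P(N^{-1/2})$. So its finite-dimensional distributions converge to those of $f(0)^{1/2}W$. Also by (6.12), $\mathbb E\int_{-1}^1\xi_n'(u)^2du=O(1)$, which gives tightness.

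*The bootstrap bias.* Apply (6.12) to the noise part of $\tilde m$ and to its derivative. On an $O(h)$-neighborhood of $x_0$, this part is uniformly $O_P((n\tilde h)^{-1/2})=o_P(N^{-1/2})$. The trend part of $\tilde m(x)$ is $\int K(y)m(x-\tilde hy)\,dy+O((n\tilde h)^{-1})$. The second derivative of this integral tends to $m''(x_0)$ uniformly on the neighborhood. Hence $\mathbb E^*W_n^*(u)=B+o_P(1)$ uniformly in $u$.

*The bootstrap noise.* In all the cases of the theorem, $\sup_J|\log\hat f_p|=O_P(1)$ by Theorem 3.1. Let $k$ be a compactly supported Lipschitz function, and put

$$a_t=N^{-1/2}k((x_0-t/n)/h),\qquad \hat a(\lambda)=\sum_ta_te^{i\lambda t}.$$

Then $\sum_ta_tZ_t^*=\sum_jb_je_j^*$ for coefficients with $\|b\|_2^2=\int|\hat a|^2\hat f_p\,d\lambda$. Summation by parts gives $|\hat a(\lambda)|\le CN^{-1/2}/|\lambda|$. For fixed $L$ we split the integral into three parts.

- Outside $J$ it is $O_P(1/N)$, because $\int\hat f_p\,d\lambda=\hat\sigma_0^2$.
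- On $J\cap\{|\lambda|>L/N\}$ it is at most $CL^{-1}\sup_J\hat f_p$.
- On $|\lambda|\le L/N$, the second inequality in (6.4), applied to $1/\hat f_p$, gives $\hat f_p(\lambda)=\hat f_p(0)+O_P(LP_n/N)$.

Letting $n$ and then $L$ tend to infinity, we obtain

$$\|b\|_2^2=\hat f_p(0)\int k^2(y)\,dy+o_P(1).$$

The resulting bound $\|b\|_2=O_P(1)$ is uniform over functions $k$ with a common compact support and Lipschitz constant. Taking translates of $K'$ gives conditional tightness.

Now let $k$ be a linear combination of translates of $K$. The weights $N\Delta a$ are again of the above form, so $\|\Delta b\|_2=O_P(1/N)$. Therefore

$$\max_jb_j^2\le2\|b\|_2\|\Delta b\|_2=O_P(1/N).$$

By Lemma 6.5, the Lindeberg condition holds in probability. The Cramér–Wold device then gives $(W_n^*-B)/\hat f_p(0)^{1/2}\Rightarrow W$ in probability. Under (Q), $\hat f_p(0)\to_Pf(0)$ by Theorem 3.1. ∎

**Proof of Proposition 5.1.** Every frequency in $(-b,b)$ is regular, and (A2) holds with $P_n=[C_0\log n]$. Choose $b'<b$ and $\beta$ such that

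$$2C_0\log\cot(b'/4)<\beta<4/9.$$

The normalized Fourier transform $d_Z$ has second moment $O(1/n)$ on any closed arc $I$ inside the gap $(b,2\pi-b)$. With (6.13), this gives $n^\beta\hat\mu_n(I)\to_P0$.

Along a typical sequence, $|\varphi_p|^2$ is bounded on $[-b',b']$ by Theorem 3.4(i). It is a polynomial of degree at most $2p$ in $\sin(\lambda/2)/\sin(b'/2)$. The extremal growth property of Chebyshev polynomials gives

$$\|\varphi_p\|_\infty^2\le C\cot(b'/4)^{2p}\le Cn^\beta.$$

So every weak limit $\nu$ of $\nu_n$ is an even measure supported on $[-b,b]$.

Let $F=2H_\nu-1$. Then $F(0)=1$ and $\operatorname{Re}F>0$ in the disc. By the proof of Theorem 3.4, $F$ has positive boundary values on $(-b,b)$. In the gap,

$$F(e^{i\lambda})=i\int\cot\frac{\lambda-\lambda'}2\,d\nu(\lambda').$$

This integral is strictly decreasing in $\lambda$, and it vanishes at $\pi$ by symmetry. Thus the bounded harmonic function $\arg F$ has boundary values $0$ on $(-b,b)$, $\pi/2$ on $(b,\pi)$ and $-\pi/2$ on $(\pi,2\pi-b)$. Together with $F(0)=1$, these values determine $F$:

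$$F(z)=\frac{1+z}{(1-2z\cos b+z^2)^{1/2}}.$$

Hence $v(0)=F(1)=1/\sin(b/2)=\cosh\log\cot(b/4)$. The two claims follow from Theorem 3.4(ii) and the last statement of Theorem 3.3. ∎
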